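# Exact algorithms for the one-dimensional continuous assignment problem with piecewise linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-dimensional continuous assignment problem asks for a cheapest preemptive schedule on one machine, when the cost of running a task depends on the time at which it runs. For piecewise linear costs, Sourd showed that the ellipsoid method solves it in polynomial time. We prove that an instance with $N$ segments in total can be solved exactly, in strongly polynomial time, with $N^3\log^{O(1)}N$ arithmetic operations. For integer data of at most $B$ bits, a second algorithm finds an exact optimum with $N^{2+o(1)}B^{O(1)}$ bit operations. When $B=O(\log N)$, this is optimal up to a factor $N^{o(1)}$ among algorithms that list the preemption times as fractions. Both algorithms are deterministic. The first one yields Sourd's lower bound for earliness-tardiness scheduling with $n$ tasks in $n^3\log^{O(1)}n$ operations.

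## 1 Introduction

Preemptive relaxations give good lower bounds for scheduling with earliness and tardiness penalties. The relaxation of Sourd and Kedad-Sidhoum [17] assigns unit operations to unit time slots, so its size grows with the horizon. Sourd [15] replaced it by the *continuous assignment problem* (CAP), in which preemption is allowed at any time. He proved strong duality, characterized the dual optima by a maximum flow, and obtained polynomial solvability from the ellipsoid method. The number of steps of that method still depends on the size of the numerical data.

This paper removes that dependence for the one-dimensional problem, 1-CAP, with piecewise linear costs having $N$ segments in total. Theorem 7 computes an exact optimum with $\tilde O(N^3)$ arithmetic operations, where $\tilde O$ hides powers of $\log N$. For comparison, Végh's algorithm for quadratic flows [18], applied to the natural flow model of the problem, gives $\tilde O(N^8)$. Theorem 11 counts bit operations instead. For polynomially bounded integer data, $N^{2+o(1)}$ of them suffice, while listing the optimal preemption times can take $\Omega(N^2\log N)$ bits.

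Both results exploit the same fact. The flow model can have order $N^2$ arcs, but a lower envelope of the cost functions has only $\tilde O(N)$ pieces.

Section 2 states the problem, reviews earlier work and proves three lemmas on the dual. Section 3 gives the strongly polynomial algorithm, and Section 4 deals with bit complexity. Section 5 returns to earliness-tardiness scheduling.

## 2 Problem description

### 2.1 The primal problem

Tasks $1,\dots,n$ have processing times $p_i>0$, and $T=\sum_ip_i$. Costs are given by $N$ *segments*. A segment $\sigma$ belongs to a task $j(\sigma)$ and consists of a subinterval of $[0,T]$ and an affine function $\sigma(t)=s_\sigma t+b_\sigma$. We may evaluate this function at any real $t$.

The intervals of task $i$ cover $[0,T]$. Its cost $f_i(t)$ is the least value at $t$ of its segments whose interval contains $t$. Allowing segments of one task to overlap will let us merge tasks. The endpoints cut $[0,T]$ into at most $2N$ open *cells* $C=(C^-,C^+)$. In schedules, finite sets of times are disregarded.

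A *partial schedule* gives disjoint finite unions of intervals $x_i\subseteq[0,T]$ to the tasks, with lengths $|x_i|\le p_i$. Its *deficit* is $T-\sum_i|x_i|$. It is a *schedule* if its deficit is zero. Problem 1-CAP is to find a schedule minimizing $\sum_i\int_{x_i}f_i(t)\,dt$.

An algorithm is *strongly polynomial* if it performs $N^{O(1)}$ arithmetic operations and comparisons and if, on rational input, all intermediate numbers have polynomial size.

Special cases of scheduling with such costs are solved in [16]. In higher dimension, CAP contains the constrained least-squares assignment of [4], a case of semi-discrete optimal transport. The Newton method of [10] and the scaling algorithms of [2, 3] solve semi-discrete transport problems to a prescribed accuracy, rather than exactly.

The closest exact results concern flows with separable convex quadratic costs. Minoux [11] and Hochbaum and Shanthikumar [9] gave weakly polynomial scaling algorithms. Végh [18] gave a strongly polynomial algorithm with $O(m^4\log m)$ operations on $m$ arcs. Cui, Li and Miao [7] recently extended strong polynomiality to separable convex quadratic programs with small constraint coefficients.

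Section 4.2 writes 1-CAP as such a flow problem. The network can have order $N^2$ nodes and arcs, even when every cost function has a bounded number of segments. Strong polynomiality as such therefore follows from [18], with the bound $O(N^8\log N)$, and this is the benchmark for Theorem 7. As for bit complexity, Proposition 8 shows that the optimum can have order $N\log N$ bits per number. A scaling method that scans the whole network once per bit thus takes at least cubic time.

### 2.2 The dual problem

For $\boldsymbol u\in\mathbb R^n$, let
$$v_{\boldsymbol u}(t)=\min_i\,(f_i(t)-u_i),\qquad q(\boldsymbol u)=\boldsymbol u^T\boldsymbol p+\int_0^Tv_{\boldsymbol u}(t)\,dt .$$
Task $i$ is *tight* at $t$ for $\boldsymbol u$ if $f_i(t)-u_i=v_{\boldsymbol u}(t)$. A segment $\sigma$ is tight at a point $t$ of its interval if $\sigma(t)-u_{j(\sigma)}=v_{\boldsymbol u}(t)$. A partial schedule is tight if every task $i$ is tight on $x_i$. Let $D(\boldsymbol u)$ be the least deficit of a partial schedule that is tight for $\boldsymbol u$.

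We use the following result of Sourd [15, Lemma 3 and Theorem 4]: *$q$ attains its maximum, and $\boldsymbol u$ is a maximizer if and only if $D(\boldsymbol u)=0$.*

The cost of a schedule exceeds $q(\boldsymbol u)$ by $\sum_i\int_{x_i}(f_i-u_i-v_{\boldsymbol u})$. Hence a schedule that is tight for some vector is optimal, and every optimal schedule is tight for every optimal vector.

The function $v_{\boldsymbol u}$ is concave on each cell. A *piece* is a maximal subinterval of a cell on which it is affine. It is determined by its cell and its slope. For $\eta\ge0$, a pair $(C,s)$ is *$\eta$-active* if there are a segment $\sigma$ of slope $s$ covering $C$ and a time $t\in[C^-,C^+]$ such that
$$\sigma(t)-u_{j(\sigma)}\le\sigma'(t)-u_{j(\sigma')}+\eta\quad\text{for every }\sigma'\text{ covering }C.$$
Every piece gives a $0$-active pair.

**Lemma 1.** *Suppose that there are $K$ cells, possibly after further subdivision. Suppose that either $\eta=0$, or $\eta<1/2$ and all slopes and cell endpoints are integers. Then, for every real vector $\boldsymbol u$, the number of $\eta$-active pairs is $O((N+K)\log(N+K))$.*

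*Proof.* Build a balanced binary tree on the cells. Store each segment at the $O(\log K)$ nodes whose ranges partition its interval.

Fix a node, and consider the pairs in its range that are witnessed by segments stored there. Let $(C,s)$ and $(C',s')$ be two of them, with $s>s'$ and witness times $t,t'$. Both segments cover both cells, so adding the two inequalities gives $(s-s')(t-t')\le2\eta$. Thus $t-t'\le0$ in the first case and $t-t'<1$ in the second. In either case, $C$ is at most one cell to the right of $C'$.

Keep only the cells whose index has a given parity. List the pairs by decreasing slope and, for equal slopes, from left to right. The cell never moves left along this list, and each step changes the slope or the cell. The length of the list is therefore at most the number of segments at the node plus the number of cells in its range. Summing over both parities and all nodes proves the bound. □

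**Remark 1.** A linear bound on the number of pieces is stated in [15]. We do not use it, because a lower envelope of $N$ segments can have $\Omega(N\alpha(N))$ pieces [21].

**Lemma 2.** *Given $\boldsymbol u$, a tight partial schedule of deficit $D(\boldsymbol u)$ can be computed in $\tilde O(N^2)$ operations. It cuts $[0,T]$ into $O(N\log N)$ intervals, called zones. Each zone lies in a piece. It is either free, or held by a task that has a segment tight on the whole zone.*

*Proof.* Compute the pieces by the usual divide-and-conquer method for lower envelopes. Sort them by supporting line and then by time. A segment is tight on a subinterval of a piece exactly when it covers the cell and $\sigma-u_{j(\sigma)}$ is the supporting line. It is then tight on the whole piece, and the pieces with this property are consecutive in the list.

Build a balanced tree on the list, with arcs directed to the leaves. Join $j(\sigma)$ to the $O(\log N)$ nodes that represent the range of $\sigma$. Give supply $p_i$ to task $i$, and give each leaf a demand equal to the length of its piece. This is a compressed form of the network of [15], with $O(N\log N)$ arcs. A maximum flow is found in $\tilde O(N^2)$ operations [14]. Its decomposition into $O(N\log N)$ paths gives the held zones, and at most one free zone is left in each piece. □

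From now on, $M=O(N\log N)$ is an integer, at least $N$, that bounds the number of zones and hence the number of pieces.

The next lemma is a proximity result of the kind used for flows in [12] and for semi-discrete transport in [5].

**Lemma 3.** *Let $x$ be a partial schedule of deficit $D$ that is tight for some $\boldsymbol u$. There is an optimal schedule $x^\star$ with $|x_i\setminus x_i^\star|\le D$ for all $i$.*

*Proof.* Take an optimal schedule $x^\star$ and an optimal vector $\boldsymbol u^\star$. For $i\ne j$, draw an arc $i\to j$ when $A_{ij}=x_i\cap x^\star_j$ has positive length. On this set,
$$f_i-u_i\le f_j-u_j,\qquad f_j-u^\star_j\le f_i-u^\star_i ,$$
so that $u^\star_i-u_i\le u^\star_j-u_j$.

Along a directed cycle, all these inequalities are equalities, so $i$ is tight for $\boldsymbol u^\star$ on $A_{ij}$. For each arc of the cycle, return to $i$ a part of $A_{ij}$ whose length is the smallest $|A_{ij}|$ on the cycle. Then $x^\star$ is still a schedule tight for $\boldsymbol u^\star$. An arc disappears and none is created. We may therefore assume that the graph is acyclic.

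Let $a_i$ be the length of the part of $x_i^\star$ that is free in $x$, so that $\sum_ia_i=D$. Since $|x_i|\le|x_i^\star|$, we have $\sum_j|A_{ij}|\le a_i+\sum_k|A_{ki}|$. The numbers $|A_{ij}|$ thus form an acyclic flow of total supply at most $D$. At most $D$ leaves any node. □

## 3 Solving the dual problem in strongly polynomial time

The outer scheme comes from Orlin [12] and Végh [18]. A few scaling phases reveal a feature of the optimum, and ties are contracted. Végh's "trial and error" step then skips the scales at which nothing new can be learned.

The work here is to carry out every step in $\tilde O(N^2)$ operations, directly on the envelope. In particular, the minimum ratio cycle computation of [18] is replaced by $\tilde O(N)$ shortest path computations, ordered by the gaps between slopes.

### 3.1 Shortest paths between tasks

Keep the segments sorted by slope. A *probe* $(i,C,t,y,R)$ consists of a task, a cell, two numbers, and a range $R$ of consecutive segments. For every $\sigma\in R$ covering $C$, it defines an arc $i\to j(\sigma)$ of length $\sigma(t)-y$. A vector $\boldsymbol u$ is a *potential* if $u_j\le u_i+\text{length}$ for every arc $i\to j$, loops included.

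The following use of closest-pair structures is familiar from geometric matching [1].

**Lemma 4.** *Suppose that we are given $\tilde O(N)$ segments, cells and probes, a potential $\boldsymbol u$, and labels $\ell_i\in\mathbb R\cup\{\infty\}$. The values $d_j=\min_i(\ell_i+\operatorname{dist}(i,j))$ and a shortest path forest can be computed in $\tilde O(N)$ operations.*

*Proof.* Store the segments in the tree of Lemma 1, and store each probe at all ancestors of its cell. At each node, build a second tree on its segments in slope order, and use it to split the ranges of the probes. This divides the arcs into blocks. Each block joins all of a set of probes to all of a set of segments, and these sets have total size $\tilde O(N)$.

Run Dijkstra's algorithm with keys $d_j-u_j$. In each block we need the minimum of
$$(d_i-y)+s_\sigma t+(b_\sigma-u_{j(\sigma)})$$
over probes of settled tasks and segments of unsettled tasks.

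Finding the best segment for a probe, or the best probe for a segment, is an extreme point query on a planar point set. Such queries, insertions and deletions take $O(\log^2N)$ operations [13]. By Eppstein's theorem [8], two such dynamic structures suffice to maintain the minimum of any function of two arguments, with an amortized overhead of $O(\log^2N)$. Each member of a block is inserted and deleted at most once. A heap holds the block minima and the initial keys. □

### 3.2 Halving the deficit

**Lemma 5.** *Given $\boldsymbol u$, a vector $\boldsymbol u'$ with $D(\boldsymbol u')\le D(\boldsymbol u)/2$ can be computed in $\tilde O(N^2)$ operations.*

*Proof.* Let $x$ be given by Lemma 2, and assume that $D=D(\boldsymbol u)>0$. In this proof the zones of $x$ serve as cells.

*Removing ties.* Add $\epsilon k(t+1)$ to the $k$th segment, where $\epsilon>0$ is infinitesimal. For each held zone, give its holder an unperturbed copy of the tight segment, restricted to the zone. These copies are tight for $\boldsymbol u$, and segments covering a common zone now have distinct slopes.

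By Lemma 1, every envelope of the new instance has at most $M'=\tilde O(N)$ pieces. All tests below are signs of polynomials of bounded degree in $\epsilon$, so the perturbation costs a constant factor.

*Slots.* Put $\kappa=2(M+2M'+n)$ and $h=D/\kappa$. A *slot* is an interval of length $h$. A zone of length at least $(2\kappa+2)h$ receives $\kappa+1$ adjacent slots at each end, and the rest of it is its *core*. Such a zone is longer than $D$, so it is held. Every other zone is filled from the left with as many slots as fit.

The slots of a held zone are given to its copy, and all other slots are free. Task $i$ receives $\lfloor(p_i-|x_i|)/h\rfloor$ *tokens*. There are at most $\kappa$ free slots, and the number of tokens lies in $(\kappa-n,\kappa]$. All these integer parts are $O(\kappa)$ and are found by repeated subtraction.

We maintain two properties:

- every slot that is not free belongs to a segment that is tight at its midpoint for the current vector;
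- in each zone, the free slots come last.

A *run* is a maximal sequence of successive slots of a zone that belong to one segment. It may pass over a core. Only one segment is tight in the interior of a piece, because the slopes are distinct. The non-free slots with midpoints in that interior thus lie in one run. Any other run has a midpoint at the end of a piece, so there are at most $2M'$ runs.

*Augmentation.* Suppose that a task $i$ has a token and that a free slot remains. Let $z$ be the midpoint of the leftmost free slot.

For a run of a segment $\sigma$ in a zone $C$, create two probes $(j(\sigma),C,t,\sigma(t),\text{all segments})$, where $t$ is the midpoint of its first or last slot. A vector is a potential exactly when the segment of every run is tight at both these points. Differences of segments are affine, so the segment is then tight between them too. In particular, the current vector is a potential.

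Apply Lemma 4 with labels $\ell_j=f_j(z)$, and take $\boldsymbol d$ as the new vector. It is a potential, so all runs stay tight. Let $j_0\to\dots\to j_k=i$ be the path to $i$ in the forest. We have $d_j\le f_j(z)$ for all $j$, with equality for $j_0$. Hence a segment of $j_0$ is tight at $z$, and we give it that slot.

Each arc of the path satisfies its potential inequality with equality. We can therefore transfer the slot of its probe to the segment that defines the arc. Task $i$ gains one slot and spends one token, and the other tasks keep their number of slots. Both properties are preserved.

There are at most $\kappa$ augmentations. Each costs $\tilde O(N)$ operations if runs are stored by their first and last slots.

*Conclusion.* An augmentation removes slots only at the ends of runs. After at most $\kappa$ augmentations, the two slots next to a core therefore still belong to the original copy, and they lie in one run.

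Let $\boldsymbol u'$ be the final vector at $\epsilon=0$. For every run, give its task the interval between its first and last midpoints. This assignment is tight for $\boldsymbol u'$ in the original instance. Task $i$ receives at most its cores and its slots. Their length is at most $|x_i|$ plus $h$ per token spent, which is at most $p_i$.

The time left free consists of less than $h$ in each zone without a core, $h$ per run, and at most $n$ free slots. Its length is at most $(M+2M'+n)h=D/2$. □

### 3.3 Using the pieces already known

A pair $(C,\sigma)$ is *certified* if, for every optimal vector, $\sigma$ is tight on a subinterval of $C$ of positive length. Let $F$ be a set of certified pairs, no two of which have the same cell and the same slope. They give distinct pieces of an optimal envelope, so $|F|\le M$.

A time $t\in x_i\cap C$ is *explained* by $(C,\sigma)\in F$ if $j(\sigma)=i$ and $\sigma(t)=f_i(t)$. Let $\omega(F)$ be the infimum, over optimal schedules, of the length of time that is not explained. The algorithm never computes this number.

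**Lemma 6.** *Given $F$, a vector $\boldsymbol u$ with $D(\boldsymbol u)\le19nM^2\,\omega(F)$ can be computed in $\tilde O(N^2)$ operations.*

*Proof.* For the analysis, fix an optimal vector $\boldsymbol u^\star$ and an optimal schedule $x^\star$ with unexplained length $\omega$. The computation depends on neither, so it suffices to prove the bound with $\omega$.

*Step 1: locating the pieces.* Let $\sigma_1,\dots,\sigma_r$ be the segments paired with a cell $C$ in $F$, by decreasing slope. Write $s_k,b_k,j_k$ for their slopes, intercepts and tasks. If $r\ge1$, set $\tau_0=C^-$, $\tau_r=C^+$ and
$$\tau_k(\boldsymbol u)=\frac{b_{k+1}-b_k+u_{j_k}-u_{j_{k+1}}}{s_k-s_{k+1}}\qquad(0<k<r).$$
This is where $\sigma_k-u_{j_k}$ and $\sigma_{k+1}-u_{j_{k+1}}$ cross.

For $e=(C,\sigma_k)$, write $\lambda_e=\tau_{k-1}$ and $\mu_e=\tau_k$. Let $\pi_i(\boldsymbol u)$ be the sum of $\mu_e(\boldsymbol u)-\lambda_e(\boldsymbol u)$ over the pairs of task $i$. The map $\pi$ is affine. Its linear part is the Laplacian of the multigraph on the tasks with edges $j_kj_{k+1}$ of weight $1/(s_k-s_{k+1})$; compare [15, Section 3.3].

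Let $P_e$ be the piece of $v_{\boldsymbol u^\star}$ on which the segment of $e$ is tight. It contains the times of $x^\star$ explained by $e$. It is contained in $[\lambda_e(\boldsymbol u^\star),\mu_e(\boldsymbol u^\star)]$, because on $P_e$ the shifted segment lies below its two neighbours in the list. These intervals lie in $[0,T]$ and have disjoint interiors. Their total length therefore exceeds the explained length $T-\omega$ by at most $\omega$.

It follows that the ends of $P_e$ are within $\omega$ of $\lambda_e(\boldsymbol u^\star)$ and $\mu_e(\boldsymbol u^\star)$. Moreover, $p_i$ and $\pi_i(\boldsymbol u^\star)$ are both at least the explained length of task $i$, and each of the two excesses sums to at most $\omega$. Hence
$$\|\pi(\boldsymbol u^\star)-\boldsymbol p\|_1\le2\omega .\tag{1}$$

Choose a root in each component of the multigraph. Define $\hat{\boldsymbol u}$ by $\hat u_i=0$ at the roots and $\pi_i(\hat{\boldsymbol u})=p_i$ elsewhere. This system is positive definite and has $O(M)$ nonzero entries. Conjugate gradients solve it exactly in $O(nM)$ operations.

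The numbers $\tau_k(\hat{\boldsymbol u})-\tau_k(\boldsymbol u^\star)$ form the electrical flow induced by $\hat{\boldsymbol u}-\boldsymbol u^\star$. Its net outflow at a non-root task $i$ is $p_i-\pi_i(\boldsymbol u^\star)$. Being acyclic, it decomposes into paths from sources to sinks, and each path has an end that is not a root. By (1), no edge carries more than $2\omega$. Thus $\hat\lambda_e=\lambda_e(\hat{\boldsymbol u})$ and $\hat\mu_e=\mu_e(\hat{\boldsymbol u})$ are within $3\omega$ of the ends of $P_e$.

*Step 2: shortening the pieces.* The deficit of $\hat{\boldsymbol u}$ may be large, since a segment outside $F$ may pass just below a long piece. We keep the estimated ends and look for another vector.

For $\Delta\ge0$, define a graph $G(\Delta)$ on the tasks. For every $e=(C,\sigma)\in F$ and every $\sigma'$ covering $C$, it has an arc $j(\sigma)\to j(\sigma')$ of length
$$\begin{cases}(\sigma'-\sigma)(\hat\lambda_e+\Delta)&\text{if }s_{\sigma'}\ge s_\sigma,\\ (\sigma'-\sigma)(\hat\mu_e-\Delta)&\text{otherwise.}\end{cases}$$
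This length increases with $\Delta$ at the *rate* $|s_{\sigma'}-s_\sigma|$.

The function $(\sigma'-u^\star_{j(\sigma')})-(\sigma-u^\star_{j(\sigma)})$ is nonnegative on $P_e$. In the first case it is nondecreasing, and $\hat\lambda_e+3\omega$ is at least the left end of $P_e$. The second case is symmetric. So $\boldsymbol u^\star$ is a potential of $G(3\omega)$, and this graph has no negative cycle.

Conversely, let $\boldsymbol u$ be a potential of $G(\Delta)$. By the same monotonicity, $\sigma$ is tight for $\boldsymbol u$ on $C\cap[\hat\lambda_e+\Delta,\hat\mu_e-\Delta]$, which may be empty. Keep from $x^\star$ the times that are explained by some $e$ and lie in the corresponding interval. This is a tight partial schedule, so
$$D(\boldsymbol u)\le\omega+2M(\Delta+3\omega).\tag{2}$$
It remains to find $\Delta\le6nM\omega$ together with a potential of $G(\Delta)$.

*Step 3: inserting the arcs.* Sort the segments and the members of $F$ together by slope. This list has at most $2M$ items, and each arc is defined by two of them.

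Start with singleton clusters. Process the gaps between neighbouring slopes in nondecreasing order, merging the two adjacent clusters each time. During a merge across a gap $g$, take the items of the smaller cluster one by one, moving away from the gap. For each item, insert as one *batch* all arcs defined by it and an item of the other cluster. The cluster of an item at least doubles whenever the item yields a batch, so there are $O(M\log M)$ batches.

The following facts hold when a batch is inserted.

1. Its arcs have a common tail or a common head. A simple path or cycle thus uses at most one of them.
2. Its arcs have rate at least $g$, and all arcs present have rate at most $2Mg$.
3. The segments already combined with a given member of $F$ form a range in slope order. The old arcs are therefore described by two probes per member of $F$.

We maintain $\Delta$ and a potential $\boldsymbol u$ for the inserted arcs, starting from zero. For a new batch, compute the least length $-\gamma$ of a cycle made of one new arc and a possibly empty path of old arcs. One call to Lemma 4 suffices. If the new arcs have a common head, we search from that head. If they have a common tail, we use their lengths as labels at their heads.

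If $\gamma>0$, increase $\Delta$ by $\gamma/g$. To justify this, note that the cycle has total rate $\nu\le2nMg$ and is nonnegative in $G(3\omega)$. Hence $0<\gamma\le(3\omega-\Delta)\nu$. This shows that $g>0$ and that
$$\Delta+\gamma/g\le\Delta+2nM(3\omega-\Delta)\le6nM\omega .$$
Every new arc grows by at least $\gamma$, and no old arc shrinks. By fact 1, no negative cycle remains, and $\boldsymbol u$ is still a potential for the old arcs.

Whether or not $\Delta$ has changed, apply Lemma 4 once more to the old arcs. The label of $j$ is the minimum of $u_j$ and of $u_i+\text{length}$ over the new arcs $i\to j$. A shortest path uses at most one new arc, and old arcs alone cannot improve on $\boldsymbol u$. The result is therefore $\min_i(u_i+\operatorname{dist}(i,j))$ in the enlarged graph, which is a potential.

Each batch costs $\tilde O(N)$ operations. After the last one, (2) gives $D(\boldsymbol u)\le(1+12nM^2+6M)\,\omega\le19nM^2\omega$. □

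### 3.4 Optimal dual and primal solutions

**Theorem 7.** *For 1-CAP with piecewise linear costs having $N$ segments in total, a deterministic strongly polynomial algorithm computes an optimal dual vector and an optimal schedule with $O(N\log N)$ intervals in $\tilde O(N^3)$ arithmetic operations.*

*Proof.* Start with $F=\emptyset$. A *round* applies Lemma 6, then Lemma 5 for $\lceil\log_2(19nM^2(M+n+2))\rceil$ iterations, and then Lemma 2. In $\tilde O(N^2)$ operations it produces a vector $\boldsymbol u$ and a tight partial schedule $x$ of deficit
$$D\le\frac{\omega(F)}{M+n+2}.$$
If $D=0$, then $\boldsymbol u$ is optimal and we stop.

Otherwise, let $x^\star$ be as in Lemma 3. The explained length of $x$ exceeds that of $x^\star$ by at most $nD$, so it is at most $T-\omega(F)+nD$. The time that $x$ assigns but that is not explained thus has length at least
$$\omega(F)-(n+1)D>MD .$$
Up to finitely many points, a held zone is either entirely explained or entirely unexplained. We can therefore find an unexplained held zone of length greater than $D$.

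Let $C$, $i$ and $\sigma$ be its cell, its task and its tight segment. A part of the zone of positive length lies in $x_i^\star$, and $f_i=\sigma$ there. Since $x^\star$ is tight for every optimal vector, $(C,\sigma)$ is certified. If no member of $F$ has the same cell and slope, we add $(C,\sigma)$ to $F$.

Otherwise, let $(C,\sigma')\in F$ have the same slope, and put $j=j(\sigma')$. For every optimal $\boldsymbol u^\star$, both segments support the same piece, so
$$u_i^\star-u_j^\star=\beta,\qquad\text{where }\beta=b_\sigma-b_{\sigma'} .$$
If $j$ were $i$, the two affine functions would coincide and the zone would be explained. So $j\ne i$, and we *merge* $i$ into $j$: we subtract $\beta$ from the segments of $i$, hand them to $j$, and add $p_i$ to $p_j$.

Up to a constant, the new dual function is the restriction of $q$ to the hyperplane $u_i-u_j=\beta$. This hyperplane contains all maximizers of $q$. The optimal vectors of the two instances thus correspond bijectively, with the same tight segments, and $F$ remains certified.

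Every round but the last enlarges $F$ or removes a task. There are at most $M+n$ rounds, for a total of $\tilde O(N^3)$ operations. Undoing the merges gives an optimal vector of the original instance, and Lemma 2 gives an optimal schedule.

It remains to bound the size of the numbers. The merged data arise from polynomially many additions and subtractions of input numbers, so they have polynomial size. The linear system of Lemma 6 depends only on these data. Each conjugate gradient iterate minimizes a quadratic function on a Krylov space, so it solves a linear system of polynomial size. The residuals and search directions then have polynomial size too.

Every other stored number is obtained from earlier ones by a sum, a difference, or a product or quotient with a slope, a difference of slopes, or an integer $N^{O(1)}$. Each such operation adds a number of bits polynomial in the input size to a common denominator and to the largest numerator. Finally, the geometric tests evaluate expressions of bounded degree in stored numbers. □

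## 4 Bit complexity

### 4.1 Size of an exact solution

Let $\rho_k$ denote the $k$th prime.

**Proposition 8.** *There are instances with two tasks, $N$ segments and integer data bounded by $N^{O(1)}$ whose optimal schedule is unique, and whose preemption times take $\Omega(N^2\log N)$ bits when listed as fractions.*

*Proof.* Let $K=N-1\ge2$, $p_1=1$, $p_2=K-1$ and $f_2=0$. Let $f_1(t)=\rho_k(t-k+1)$ on $(k-1,k)$, for $1\le k\le K$. Put $P=\prod_{k\le K}\rho_k$ and $S=\sum_{k\le K}P/\rho_k$.

Exactly one schedule is tight for $\boldsymbol u=(P/S,0)$. It runs task 1 from $k-1$ to $k-1+(P/\rho_k)/S$, for each $k$. No $\rho_k$ divides $S$. Hence $K$ preemption times have reduced denominator $S\ge P/2\ge K!$. □

**Remark 2.** Theorem 7 has no analogue in dimension two. Take the triangle $0\le t_2\le2t_1\le2R$, where $R$ is an integer with $R^2>\rho_n$. Take agents $0,\dots,n$ with costs $f_i=-i\,t_1$ and capacities such that $p_0+\dots+p_{i-1}=\rho_i$ for $1\le i\le n$.

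The cost is the sum over $i\ge1$ of $-\int t_1$ on the region of agents $i,\dots,n$. Each term is least when that region is $\{t_1\ge\sqrt{\rho_i}\}$. The optimum is therefore $\frac23\sum_{i=1}^n(\rho_i\sqrt{\rho_i}-R^3)$, an algebraic number of degree $2^n$.

### 4.2 A quadratic flow model

In the rest of this section, processing times, endpoints, slopes and intercepts are integers of at most $B$ bits, where we may assume $B\ge\log_2N$. We shift time so that the horizon is $[1,T+1]$.

Consider nonnegative flows with arc costs $c_ex_e+a_ex_e^2/2$, where $a_e\ge0$. A flow is optimal if and only if there are node prices $w$ whose reduced costs
$$g_e=c_e+a_ex_e+w_{\mathrm{tail}(e)}-w_{\mathrm{head}(e)}$$
satisfy
$$g_e\ge0\ \text{ for all }e,\qquad g_e=0\ \text{ if }x_e>0.\tag{3}$$

Let $Z_0$ be the set of pairs $(C,s)$ such that a segment of slope $s$ covers $C$. For a subset $Z\subseteq Z_0$ in which every cell occurs, the network $\mathcal N(Z)$ has the tasks and the members of $Z$ as nodes.

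- Task $i$ has supply $p_i$.
- If $\sigma$ covers $C$ and $(C,s_\sigma)\in Z$, an *entry arc* of unit cost $b_\sigma$ goes from $j(\sigma)$ to $(C,s_\sigma)$.
- Let $s_1>\dots>s_r$ be the slopes of $C$ in $Z$. The node $(C,s_1)$ has supply $C^-$, and $(C,s_r)$ has demand $C^+$. A *chain arc* goes from $(C,s_k)$ to $(C,s_{k+1})$, and a flow $\tau_k$ on it costs $(s_k-s_{k+1})\tau_k^2/2$.

Put $\tau_0=C^-$ and $\tau_r=C^+$. A flow defines a schedule by sharing $[\tau_{k-1},\tau_k]$ among the entry arcs of $(C,s_k)$. By summation by parts, the cost of the flow is, up to a constant, the sum of the integrals of the segments used. Therefore, if an optimal flow of $\mathcal N(Z_0)$ uses only entry arcs into $Z$, every optimal flow of $\mathcal N(Z)$ extends to an optimal flow of $\mathcal N(Z_0)$.

**Lemma 9.** *Let a flow of $\mathcal N(Z_0)$ and prices $w$ satisfy (3), and put $u_i=-w_i$. The corresponding schedule is optimal. The head of each entry arc $e$ is $g_e$-active for $\boldsymbol u$.*

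*Proof.* Chain flows are at least $1$, so their reduced costs vanish. This says that the lines $L_k(t)=s_kt+w_{(C,s_k)}$ and $L_{k+1}$ meet at $\tau_k$. The slopes decrease and the $\tau_k$ do not, so $L_k$ is the lowest line on $[\tau_{k-1},\tau_k]$.

Every segment $\sigma$ covering $C$ has an entry arc $e$ into some $(C,s_k)$, and $\sigma-u_{j(\sigma)}=L_k+g_e$ with $g_e\ge0$. Thus $\sigma-u_{j(\sigma)}$ is within $g_e$ of the envelope on $[\tau_{k-1},\tau_k]$. This proves the second claim. It also shows that the schedule is tight, and hence optimal. □

The next lemma is a tool assembled from known ideas: proximity scaling [9], and iterative refinement with short residuals, as in [20].

We use the theorem of van den Brand et al. [6, Theorem 1.1]: *a minimum cost flow on $m$ arcs, with integer demands and capacities bounded by $U$ and integer costs bounded by $W$, can be computed deterministically in time $m^{1+o(1)}\log U\log W$.* It also gives distances in a graph without negative cycles. One sends a unit from the source to every node, and reads the distances along the arcs used.

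**Lemma 10.** *Consider a feasible quadratic flow problem on an acyclic network with $m\le2^{O(B)}$ arcs and integer data of $O(B)$ bits. Let $A=\max(1,\max_ea_e)$ and $\Lambda=4m^2A$. For any $r\ge1$, one can compute in $r\,m^{1+o(1)}B^{O(1)}$ bit operations a flow $x$ and a set of live arcs with the following property. Some pair $(x^\star,w^\star)$ satisfying (3) has*

- *$\|x-x^\star\|_\infty\le\Lambda2^{-r}$;*
- *$g^\star_e\le3\Lambda2^{-r}$ on the live arcs;*
- *$x_e^\star=0$ on the other arcs.*

*Proof.* *Integer problems.* We first show that the problem restricted to integer flows, with bounds of $O(B)$ bits, can be solved by $O(B)$ linear flow computations. Given a feasible integer flow $y$, interpolate the cost of each arc linearly between its bounds and the points $y_e,\ y_e\pm1,\ y_e\pm2,\ y_e\pm4,\dots$ that lie between them. This is a linear flow problem with $O(mB)$ arcs and half-integer costs. Its objective is at least the true one and agrees with it at $y$.

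Let $y+z$ be an integer optimum. If $z_e\neq0$, there is an interpolation point between $y_e+z_e/2$ and $y_e+z_e$. Difference quotients of convex functions are monotone. Hence the interpolated change of cost for the step $z_e/2$ is at most half the true change for the step $z_e$. An integer optimum of the linear problem thus at least halves the optimality gap. This gap is a half-integer bounded by $2^{O(B)}$, which proves the claim.

*Scaling.* At stage $k$ we have a flow $2^{-k}X$ that is optimal among flows in $2^{-k}\mathbb Z^m$. We also have prices whose reduced costs are $2^{-k}G$, where $G$ is an integer vector with
$$G_e\ge-A\ \text{ for all }e,\qquad G_e\le A\ \text{ if }X_e>0.\tag{4}$$
Given an optimal $X$, any prices in $2^{-k}\mathbb Z$ can be corrected to satisfy (4). Indeed, give each arc the length $G_e+A$, and if $X_e>0$ give its reverse the length $-G_e+A$. Optimality excludes negative cycles. We add to the prices $2^{-k}$ times the distances from a source joined to all nodes at length zero. This provides stage $0$.

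The next flow is $X'=2X+Y$, where $Y$ minimizes
$$\sum_e\left(2G_eY_e+a_eY_e^2/2\right)$$
over integer circulations $Y\ge-2X$. Take a minimizer of least $\ell_1$ norm, and decompose it into at most $m$ cycles that agree with it in sign.

If a cycle $\chi$ had multiplicity at least $2$, separable convexity would show that $2\chi$ and $Y-2\chi$ together cost no more than $0$ and $Y$. The cost of $2\chi$ is nonnegative by optimality of $X$, so $Y-2\chi$ would be a smaller minimizer. We may therefore impose $|Y_e|\le m$.

Moreover, every minimizer has $Y_e=0$ when $G_e>mA$. Otherwise $Y_e>0$, since $X_e=0$ by (4). A cycle $\chi$ through $e$ in the decomposition then has $G\cdot\chi>0$ by (4), and $Y-\chi$ is cheaper.

Before correction, the new scaled reduced costs are $2G_e+a_eY_e$. By these two observations, all lengths in the correction graph are at least $-3mA$. The distances thus lie in $[-3m^2A,0]$, and
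$$|X'_e-2X_e|\le\Lambda,\qquad|G'_e-2G_e|\le\Lambda.\tag{5}$$

*Short numbers.* By (5), a value $X_e$ or $G_e$ that exceeds $2\Lambda$ does so forever, and we store it as $\infty$. If $X_e=\infty$, the constraint $Y_e\ge-2X_e$ is void. If $G_e=\infty$, the arc carries no flow and is too long to affect the distances. Each stage therefore uses integers of $O(B)$ bits. After $r$ stages, $x$ is assembled from the successive vectors $Y$ by one carry pass per arc. The live arcs are those with $G_e\le2\Lambda$.

Imagine the process continued indefinitely. The flows and prices converge, and by (4) their limits satisfy (3). By (5), flows and reduced costs move by at most $\Lambda2^{-r}$ after stage $r$. An arc that is not live keeps zero flow. □

### 4.3 Optimal primal solution

**Theorem 11.** *Suppose that the processing times and the endpoints, slopes and intercepts of the $N$ segments are integers of at most $B$ bits. An optimal schedule of 1-CAP, with its preemption times written as exact fractions, can be computed deterministically in $N^{2+o(1)}B^{O(1)}$ bit operations.*

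*Proof.* *Few digits on the large network.* The network $\mathcal N(Z_0)$ has $O(N^2)$ arcs. Apply Lemma 10 with $r=O(B)$ chosen so that $3\Lambda2^{-r}<1/2$. Let $Z$ be the set of heads of the live entry arcs. An optimal flow uses only entry arcs into $Z$, so it suffices to solve $\mathcal N(Z)$. By Lemma 9, all members of $Z$ are $\eta$-active for one vector, with $\eta<1/2$. Lemma 1 gives $|Z|=O(N\log N)$.

For each slope, build a balanced tree on the members of $Z$ with that slope, in time order, with arcs of cost zero directed to the leaves. Replace the entry arcs of each segment $\sigma$ by $O(\log N)$ arcs of cost $b_\sigma$ into this tree. We obtain an equivalent acyclic network with $m=O(N\log N)$ arcs.

*Many digits on the small network.* By strict convexity, all optimal flows agree on the chain arcs. Fixing the support of an optimal flow turns the flow constraints and (3) into a feasible linear system in $O(m)$ variables, with coefficients of $O(B)$ bits. By Cramer's rule, the chain flows have a common denominator at most $H$, for a computable $H=2^{O(mB)}$.

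Apply Lemma 10 with $r=O(mB)$ chosen so that $\Lambda2^{-r}\le1/(4mH^2)$. This takes $N^{2+o(1)}B^{O(1)}$ bit operations. A fraction of denominator at most $H$ can be recovered from an approximation with error below $1/(2H^2)$ in nearly linear time [19]. We thus obtain the exact chain flows and their least common denominator $Q\le H$.

*The linear arcs.* On the other arcs, $Qx^\star$ is a flow with known integer supplies. Let $E$ be the set of these arcs with $Qx_e>1/(4m)$. On $E$ we have $x^\star_e>0$, and outside $E$ the values $Qx_e^\star$ sum to at most $1/2$.

By flow integrality, $Qx^\star$ is a convex combination of integer flows obtained by rounding its coordinates up or down. One of them must vanish outside $E$. Hence there is a nonnegative integer flow $y$ with the required supplies, supported on $E$, such that $|y_e-Qx_e|\le2$. After subtracting the lower bounds, one flow computation on small integers finds such a $y$.

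Together with the chain flows, $y/Q$ satisfies (3) for $w^\star$, so it is optimal. Decomposing it along the trees and laying out the intervals takes $\tilde O(N)$ operations on integers of $O(mB)$ bits. By Lemma 9, the resulting schedule is optimal. □

For $B=O(\log N)$, Proposition 8 shows that the exponent $2$ cannot be lowered for this form of output.

## 5 Application to earliness-tardiness scheduling

Consider $n$ non-preemptive tasks on one machine, where task $i$ costs $\max(\alpha_i(d_i-C_i),\beta_i(C_i-d_i))$ if it completes at time $C_i$. Sourd [15, Section 4.1] bounds the optimum from below by an instance of 1-CAP with one idle task and at most four segments per task.

At a node of his branch-and-bound algorithm, the idle task also carries the cost of the tasks already sequenced. This adds $O(n)$ segments, computed in $O(n\log n)$ operations [15, Section 4.2]. In both cases $N=O(n)$, and Theorem 7 applies.

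**Corollary 12.** *The lower bound of [15], at the root or for a partial sequence, can be computed exactly in strongly polynomial time with $\tilde O(n^3)$ arithmetic operations.*

## 6 Conclusion

With piecewise linear costs, the one-dimensional continuous assignment problem can be solved exactly in $\tilde O(N^3)$ arithmetic operations, whatever the size of the data. For polynomially bounded integer data, the worst-case bit complexity of listing an optimal schedule is $N^{2+o(1)}$. These are theoretical bounds, and the algorithms have not been implemented.

Two questions remain. The first is whether a strongly polynomial algorithm can also be nearly quadratic. The second is whether the order of the tasks in an optimal schedule, without the preemption times, can be found in subquadratic time. Proposition 8 does not exclude this.
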